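# One Sign Flip Suffices: A Short Proof of PAC Security for Random Matrix Transforms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of Xiao and Devadas in *The Art of Labeling*. It states that multiplying Gaussian data by a secret ternary matrix resists approximate reconstruction (PAC security), provided that the number of exposed samples stays below an information-theoretic threshold.

We prove this guarantee in two elementary steps. Negating both the data and the key leaves the adversary's view unchanged, and a Gaussian vector is rarely short enough for one guess to approximate both it and its negative. The proof covers all parameters of the original guarantee, with the same constants, and holds for *any* number of exposed samples.

The original theorem also records an estimate of the mutual information in its threshold. Our security proof does not need this estimate. We treat it separately and identify a parameter range in which its original derivation fails.

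**CCS CONCEPTS:** Security and privacy → Information-theoretic techniques

**KEYWORDS:** PAC security; random transforms; symmetry

## 1 INTRODUCTION

A data owner who outsources training can try to protect her samples by passing them through a secret random transform. The Dauntless framework [11] measures this protection by Probably Approximately Correct (PAC) security: no adversary should recover a sample to within error $\epsilon$ with probability $1-\delta$.

Xiao and Devadas [12, Theorem 1] give such a guarantee for $T(x)=\sigma(xW)$, where $x$ is Gaussian, $W$ is a random $\{0,\pm1\}$ matrix of bounded norm, and $\sigma$ is a quantizer. Their argument compares the information needed to learn the key with the information carried by one transformed sample. We avoid both quantities, because no number of samples distinguishes $W$ from $-W$.

Our contributions are as follows.

1. We prove the security guarantee of [12, Theorem 1] for all its parameters, with the restriction on the number of samples removed (Theorem 1). The only tools are the triangle inequality, Markov's inequality and a one-dimensional Gaussian integral.
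2. We show that flipping coordinates separately makes the adversary's success probability exponentially small in the dimension (Theorem 2).
3. We prove the accompanying mutual information estimate with an explicit error term (Theorem 3). We obtain the $o(1)$ error asserted in [12] when the norm parameter $c$ exceeds $\sqrt{8/3}$, and for all $c>1$ under fixed-precision rounding. We do not obtain it in the remaining cases, which has no effect on the security guarantee.

Section 2 recalls the setting and the original theorem. Section 3 states our results, Section 4 discusses related work, and Section 5 concludes. Appendix A contains the entire new proof. Appendices B and C prove the supplementary results.

**Notations:** Samples are row vectors, and $x(i)$ is the $i$-th coordinate of $x$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Entropy $\mathcal H$ and mutual information $\mathcal I$ use natural logarithms.

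## 2 SUMMARY OF THE PAC SECURITY FRAMEWORK

### 2.1 PAC Security

Let the target $x$ and the samples $x_1,\dots,x_m$ be independent draws from $\mathcal N(0,\tau^2 I_d)$. Let the key $W$ be independent of them, and put $T(x)=\sigma(xW)$. The adversary knows these distributions and $\sigma$, and receives the ordered view

$$V=\big(T(x),T(x_1),\dots,T(x_m)\big).$$

**Definition 2.1** ([11], [12, Eq. (2)]). The transform $T$ is $(\epsilon,\delta)$-*PAC secure* with $m$ exposed samples if every estimator $Adv$, possibly randomized and computationally unbounded, satisfies

$$\Pr\big(\|Adv(V)-x\|<\epsilon\big)<1-\delta .$$

Here $\tau$ is the standard deviation, as in the proof in [12, Lemma A.2 and Eq. (14)]. The statement there writes $\mathcal N(0,\tau I_d)$, but $\tau$ cannot be read as the variance, since the guess $0$ would then refute the theorem for large $\tau$.

### 2.2 The Theorem of Xiao and Devadas

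Fix $c>1$ and $\beta,t>0$. Let $W$ be uniform on

$$\mathcal W_c=\{w\in\{0,\pm1\}^{d\times d}:\|w\|\le c\sqrt d\},$$

and let $\sigma$ act coordinatewise with values in a finite set $Q$. Set

$$\epsilon=\frac{\sqrt{\tau^2\beta d^2-t}}{2c\sqrt d},\qquad \delta\le\frac{1-e^{-u}}2,\qquad\text{where } u=\frac{t}{8c^2d\tau^2}. \tag{1}$$

Theorem 1 of [12] states that $T$ is $(\epsilon,\delta)$-PAC secure whenever

$$m\le\frac{\log\big((1-(2/3)^{cd})\,3^{d^2}\big)-\log\Big(\binom{d^2}{\beta d^2}2^{\beta d^2}\Big)}{\mathcal I(W;\sigma(xW))}. \tag{2}$$

These formulas presuppose $t\le\tau^2\beta d^2$, so that $\epsilon$ is real, and $\beta\le1$, so that the binomial coefficient is nonzero. The denominator is written $\mathcal I(T^{-1};\sigma(xW))$ in [12], and the theorem comes with the estimate

$$\mathcal I(W;\sigma(xW))\le d\,\mathcal H(p_1)+o(1). \tag{3}$$

Here $p_1$ is the law of $\sigma(\tau\sqrt K\,G)$, where $K\sim B(d,2/3)$ and $G\sim\mathcal N(0,1)$ are independent.

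### 2.3 The Original Analysis

The proof in [12] first perturbs singular keys to make them invertible, and estimates $|\mathcal W_c|$ by an operator norm tail bound. It then uses the Hanson–Wright inequality to argue that one inverse cannot serve two distant keys, and counts the keys near a given key. A Fano-type argument turns these counts into (2). Our security proof uses none of these steps.

## 3 SYMMETRIC KEYS AND PAC PROOFS

### 3.1 Security from One Sign Flip

Since $(-x)(-W)=xW$, the adversary approximates $-x$ exactly as often as it approximates $x$. It can do both at once only if $\|x\|<\epsilon$. For the parameters in (1), this event has probability less than $e^{-u}$, which is exactly what the stated $\delta$ requires.

**THEOREM 1.** *Suppose that $W$ and $-W$ have the same distribution, and let $\sigma$ be any measurable map. Let $c>0$, $0<\beta\le c^2$ and $0<t\le\tau^2\beta d^2$. Then $T$ is $(\epsilon,\delta)$-PAC secure, with $(\epsilon,\delta)$ as in (1), for every number $m$ of exposed samples.*

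See Appendix A for the proof. In the setting of Section 2.2 we have $\mathcal W_c=-\mathcal W_c$ and $\beta\le1<c^2$. Theorem 1 therefore gives the guarantee of [12, Theorem 1] for every $m$ satisfying (2), whatever the value of the denominator, and for all larger $m$ as well.

**Remark 1 (Variants in [12]).** Taking $\sigma$ to be the identity covers an adversary with an oracle that undoes the quantization.

Keys need not be invertible. If one nevertheless wants to apply a rule $F$ that perturbs singular values, one can use $sF(sW)$ for an independent fair sign $s$. This only changes the choice of singular value decomposition, and the resulting key is still symmetric.

The Transformer guarantee [12, Theorem 2] follows too. Its key, with $p$ diagonal blocks, is symmetric, and its parameters satisfy $\beta\le1/p<c^2$.

### 3.2 Security from Many Sign Flips

The set $\mathcal W_c$ is also closed under negating any one row. Hence the sign of each coordinate of $x$ is hidden separately.

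**THEOREM 2.** *In the setting of Theorem 1, suppose that $DW$ has the same distribution as $W$ for every diagonal $\pm1$ matrix $D$. Then, for every $m$ and every estimator,*

$$\Pr\big(\|Adv(V)-x\|<\epsilon\big)\le e^{\epsilon^2/(2\tau^2)}\Big(\frac{2+\sqrt2}{4}\Big)^d\le0.97^d\,e^{-u}.$$

See Appendix B for the proof. By a union bound, recovering $x$ only up to a global sign is at most twice as likely as this bound.

For a numerical comparison, take $\tau=1$ and $\epsilon=0.2\sqrt d$. The example in [12] bounds the success probability by $0.51$ for $d>3000$ and $m\le31.5d$. Theorem 2 bounds it by $0.88^d$ for all $d$ and $m$.

**Remark 2 (The model).** Like the original theorem, these results concern a centered prior and a view consisting of transformed features. They make no claim about known plaintexts, labels that break the symmetry, or recovery of sign-invariant properties of $x$.

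### 3.3 The Mutual Information Estimate

Although security no longer depends on (3), we examine it because it appears in the original statement. For a key with independent entries, (3) is subadditivity of entropy. The only issue is the norm filter, so let

$$\rho=1-|\mathcal W_c|/3^{d^2}$$

be the fraction of matrices it rejects. Asymptotics below are for $d\to\infty$ with $c$, $\tau$ and $\sigma$ fixed.

**THEOREM 3.** *Let $c>1$ and let $W$ be uniform on $\mathcal W_c$.*

*(a) If $\sigma$ acts coordinatewise with finite range $Q$, then for every $d$,*

$$\mathcal I(W;\sigma(xW))\le d\,\mathcal H(p_1)+\frac{\rho}{1-\rho}\,d\log|Q|.$$

*The last term is $e^{-\Omega(d)}$ if $c>\sqrt{8/3}$.*

*(b) Suppose instead that the level sets of the scalar quantizer $\sigma$ are intervals with lengths in $[a,b]$, where $0<a\le b<\infty$. Then $\mathcal I(W;\sigma(xW))\le d\,\mathcal H(p_1)$ for all sufficiently large $d$.*

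See Appendix C for the proof. Part (b) includes the example in [12], which keeps three decimal places and takes $c=1.1$.

**Remark 3 (What is not proved).** The derivation of (3) in [12] treats $\rho$ as negligible for every $c>1$. In fact $\rho\to1$ when $c<\sqrt{8/3}$, by fact (F1) in Appendix C, so that derivation fails in this range. For a general finite-range $\sigma$ and $1<c\le\sqrt{8/3}$, we prove only the explicit inequality in (a), and we leave the $o(1)$ form of (3) undecided. Theorems 1 and 2 hold throughout this range.

## 4 RELATED WORK

**PAC Security:** The definition and the Fano-based method originate in [11], and the transform and parameters studied here come from [12]. We know of no earlier proof of [12, Theorem 1] other than the original. Xiao, Suh and Devadas [13] later gave possibility and impossibility results for learnable encodings in general.

**Symmetry in Inference:** The ingredients of our proof are classical. Sign indeterminacy under an unknown linear mixing is familiar from independent component analysis [2]. It also arises in the attack of Liu, Giannella and Kargupta on distance-preserving perturbations [4]. Closest in viewpoint is Semerjian [5, Section IV], who discusses group actions that change a signal while fixing the observations, so that only its orbit can be recovered. The first step of Appendix A is a two-point argument in the style of Le Cam (see [10]), and the second is the usual Chernoff bound for a chi-squared lower tail. Our contribution is the observation that these two steps already yield the exact parameters (1).

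**Random Encodings:** InstaHide [3] adds explicit random signs to each sample, whereas the signs used here are already present in the key. The analysis of NeuraCrypt [7] describes the adversary's posterior over data sets consistent with a release. The attacks in [1] and the experiments in [8] show that random encodings can leak on real data, which underlines the importance of the assumptions in Remark 2.

## 5 CONCLUSION

The PAC security of the ternary matrix transform follows from the symmetry of the key and one Gaussian tail bound, with no limit on the number of exposed samples. A sample threshold can therefore matter only in a different model, such as one with an asymmetric prior, side information, or reconstruction measured up to symmetry. Sharp thresholds in those models are a natural next question.

## A PROOF OF THEOREM 1

Let $g=Adv(V)$. Negating all of $x,x_1,\dots,x_m,W$, while keeping the adversary's coins, preserves the joint distribution and leaves $V$ and $g$ unchanged. Hence the events

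$$A=\{\|g-x\|<\epsilon\},\qquad B=\{\|g+x\|<\epsilon\}$$

are equally likely. If both occur, the triangle inequality gives $\|x\|<\epsilon$. Therefore

$$2\Pr(A)=\Pr(A\cup B)+\Pr(A\cap B)\le1+\Pr(\|x\|<\epsilon). \tag{4}$$

By (1) and $\beta\le c^2$,

$$\frac{\epsilon^2}{2\tau^2}=\frac{\beta d}{8c^2}-u\le\frac d8-u. \tag{5}$$

A standard Gaussian $G$ has $\mathbb E\,e^{-G^2/2}=1/\sqrt2$. Since $e^{1/8}<\sqrt2$, Markov's inequality gives

$$\Pr(\|x\|<\epsilon)\le e^{\epsilon^2/(2\tau^2)}\,\mathbb E\,e^{-\|x\|^2/(2\tau^2)}\le e^{-u}\Big(\frac{e^{1/8}}{\sqrt2}\Big)^d<e^{-u}.$$

Substituting into (4) yields $\Pr(A)<(1+e^{-u})/2\le1-\delta$. ∎

The same proof applies conditionally on $T(x_1),\dots,T(x_m)$, since the sign flip fixes these values and $x$ is independent of them. It thus also covers the conditional formulation in [12, Definition 2.1].

## B PROOF OF THEOREM 2

Let $g=Adv(V)$ and $\phi(z)=e^{-z^2/(2\tau^2)}$. For a diagonal sign matrix $D$, the substitution

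$$(x,x_1,\dots,x_m,W)\mapsto(xD,x_1D,\dots,x_mD,DW)$$

preserves the joint distribution and fixes $V$. So $(g,xD)$ has the same law as $(g,x)$. Averaging over the $2^d$ choices of $D$ gives

$$
\begin{aligned}
\mathbb E\,e^{-\|g-x\|^2/(2\tau^2)}
&=\mathbb E\prod_{i=1}^d\frac{\phi(g(i)-x(i))+\phi(g(i)+x(i))}{2}\\
&\le\mathbb E\prod_{i=1}^d\frac{1+\phi(x(i))}{2}
=\Big(\frac{2+\sqrt2}{4}\Big)^d .
\end{aligned}
$$

The inequality holds because at least one of $|g(i)\pm x(i)|$ is at least $|x(i)|$. Markov's inequality now gives the first bound of the theorem. The second follows from (5) and $e^{1/8}(2+\sqrt2)/4<0.97$. ∎

## C PROOF OF THEOREM 3

Let $W_0$ be uniform on all of $\{0,\pm1\}^{d\times d}$ and independent of $x$. Write $Y_0=\sigma(xW_0)$ and $Y=\sigma(xW)$. We use two published facts, solely to estimate the size of $\mathcal W_c$.

**(F1)** [9] Suppose that a $d\times d$ matrix has i.i.d. entries from a fixed law with mean zero, variance $s^2$ and finite fourth moment. Then its operator norm divided by $\sqrt d$ tends to $2s$ in probability. In particular, $\|W_0\|/\sqrt d\to\sqrt{8/3}$.

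**(F2)** [6] Let $f$ be a convex function that is $1$-Lipschitz for the Euclidean norm, evaluated at independent $[-1,1]$-valued variables. If $M$ is a median of $f$, then $\Pr(|f-M|\ge r)\le4e^{-r^2/16}$ for all $r>0$.

**Part (a).** Every coordinate of $Y_0$ has law $p_1$. Let $E$ be the indicator of $W_0\in\mathcal W_c$. Since $E$ is a function of $W_0$, subadditivity and the chain rule give

$$d\,\mathcal H(p_1)\ge\mathcal H(Y_0)\ge\mathcal I(W_0;Y_0)\ge\mathcal I(W_0;Y_0\mid E)\ge(1-\rho)\,\mathcal I(W;Y).$$

Dividing by $1-\rho$ and using $\mathcal H(p_1)\le\log|Q|$ proves the inequality.

If $c>\sqrt{8/3}$, then by (F1) the threshold $c\sqrt d$ exceeds the median of $\|W_0\|$ by $\Omega(\sqrt d)$. The operator norm is convex and $1$-Lipschitz in the entries, so (F2) gives $\rho\le e^{-\Omega(d)}$. ∎

**Part (b).** Since $\mathcal I(W;Y)=\mathcal H(Y)-\mathcal H(Y\mid W)$, it suffices to show that

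$$\mathcal H(Y)\le d\,\mathcal H(p_1)+O(d)\qquad\text{and}\qquad\mathcal H(Y\mid W)=\Omega(d\log d).$$

If $Z$ is Gaussian with any mean and standard deviation $s>0$, each level set of $\sigma$ has probability at most $b/s$. Hence

$$\mathcal H(\sigma(Z))\ge\log(s/b). \tag{6}$$

*Upper bound on $\mathcal H(Y)$.* Number the level sets consecutively by integers, with the origin in set $0$. The index $J$ of any coordinate of $xW$ satisfies $\mathbb E|J|\le\tau\sqrt d/a+1$. Gibbs' inequality, applied with the law proportional to $e^{-|j|/\sqrt d}$, gives

$$\mathcal H(J)\le\log(1+2\sqrt d)+\mathbb E|J|/\sqrt d\le\tfrac12\log d+O(1).$$

On the other hand, Chebyshev's inequality gives $\Pr(K<d/2)\le8/d$. Conditioning on $K$ and applying (6), we get $\mathcal H(p_1)\ge\frac12\log d-O(1)$. Summing over the $d$ coordinates proves the first claim.

*Lower bound on $\mathcal H(Y\mid W)$.* Put $k=\lfloor d/4\rfloor$ and $\kappa=1/200$. By (F1), for large $d$ at least half of the ternary $k\times k$ matrices have norm at most $2\sqrt k\le\sqrt d$. Padding them with zeros shows that $|\mathcal W_c|\ge3^{k^2}/2$. At most $(2e/\kappa)^{\kappa d^2}=o(3^{k^2})$ ternary $d\times d$ matrices have fewer than $\kappa d^2$ nonzero entries. Thus $\|W\|_F^2\ge\kappa d^2$ with probability $1-o(1)$.

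Fix such a key $w$, and let $r=\lfloor\kappa d/(2c^2)\rfloor$. Any orthogonal projection $\Pi$ of rank at most $r$ satisfies

$$\|(I-\Pi)w\|_F^2\ge\kappa d^2-rc^2d\ge\kappa d^2/2 .$$

We can therefore choose columns $v_1,\dots,v_r$ of $w$ in turn, each at distance at least $\sqrt{\kappa d/2}$ from the span of its predecessors. Let $Z_j=xv_j$. Given $Z_1,\dots,Z_{j-1}$, the variable $Z_j$ is Gaussian with standard deviation at least $\tau\sqrt{\kappa d/2}$. The chain rule and (6) give

$$\mathcal H(\sigma(xw))\ge\sum_{j=1}^r\mathcal H\big(\sigma(Z_j)\mid Z_1,\dots,Z_{j-1}\big)\ge r\log\frac{\tau\sqrt{\kappa d/2}}{b}=\Omega(d\log d).$$

Averaging over $w$ proves the second claim. ∎
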